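# The Optimal Laplacian Power for the Planted Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponent of $L^\gamma$-PageRank is selected by minimizing a generalized Cheeger ratio $h^{(\gamma)}$. On the Planted Partition, Bautista, Abry and Gonçalves found the limit of the mean of this ratio for $\gamma=2$, while the existence of a best exponent was supported only by experiments. We solve the minimization problem for two classes of size $n$ and fixed edge probabilities $0<q<p<1$. An asymptotic formula for $h^{(\gamma)}$ is proved uniformly over all real $\gamma=O(\sqrt n)$, and all larger exponents are shown to be worse. With high probability the ratio has a unique minimizer on $(0,\infty)$. This minimizer is asymptotic to $2\log n/\log\frac{p+q}{2q}$, and we locate it up to an additive error that tends to zero. The minimum is asymptotic to $2q(1-q)/(n(p-q)^2)$.

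## 1 Introduction

### 1.1 Context

$L^\gamma$-PageRank [1] propagates labels on the signed graph whose Laplacian is a real power of the combinatorial Laplacian $L$. Its guarantees depend on the generalized Cheeger ratio $h^{(\gamma)}$ of the target class, which bounds the expected score that leaves the class. The optimal exponent is therefore defined in [1] as the minimizer of $h^{(\gamma)}$. We ask whether this minimizer exists, where it lies, and how small a ratio it achieves.

### 1.2 Related works

The closest result is Theorem 1 of [1], which states that $\mathbb E h^{(2)}$ is asymptotic to $2(\mathbb E h^{(1)})^2$ on the Planted Partition. Other exponents are explored there numerically. The experiments show a plateau on the Planted Partition and an interior optimum on real data. We know of no later analysis of this ratio on the model. Iterated Laplacians were used earlier for semi-supervised learning in [2], and the tuning of the PageRank damping factor on block models is studied in [3].

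Our analysis draws on the theory of random Laplacian matrices. Bryc, Dembo and Jiang [4] identified their limiting spectrum by the moment method, and Huang and Landon [5] proved a local law. Ding and Jiang [6] and Bandeira [7] determined the largest eigenvalue to first order. Campbell, Luh and O'Rourke [8, 9] obtained its fluctuations by resolvent methods, and found that its centering is shifted from that of the largest diagonal entry. The shift $x\mapsto x+1/x$ in Section 3.3 is the one they found at the spectral edge. For our problem we also need the weight that the class indicator places on the eigenvectors, throughout the upper part of the spectrum.

### 1.3 Goals, contributions and outline

Put $\rho=2q/(p+q)$ and $\kappa=2q(1-q)/(p-q)^2$. We prove three main results.

1. Uniformly for $\gamma=o(\sqrt n)$, we have $h^{(\gamma)}\sim\frac12\rho^\gamma+\kappa/n$. For $\gamma$ of order $\sqrt n$, the second term is multiplied by an explicit factor larger than one (Theorem 2).
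2. All exponents of larger order give ratios much larger than $1/n$ (Theorem 3).
3. The global minimizer is unique and is given by an explicit formula up to $o(1)$ (Theorem 4).

The theorem of [1] is the leading term of the first result at $\gamma=2$, taken in expectation (Corollary 1).

Section 2 fixes notation and lists the results we use. Section 3 states and discusses the new results. All proofs are in Appendix A.

## 2 State of the art

### 2.1 Preliminaries

The graph has $N=2n$ vertices, split into classes $S_+$ and $S_-$ of size $n$. Edges are independent, with probability $p$ inside a class and $q$ across classes. Except in Section 3.5, $0<q<p<1$ are fixed. Let $W$ be the adjacency matrix and $L$ the combinatorial Laplacian. Put $\sigma=\mathbf 1_{S_+}-\mathbf 1_{S_-}$ and $\hat\sigma=\sigma/\sqrt N$.

**Definition 1** ([1])**.** For $\gamma>0$, let $vol_\gamma(S)=\sum_{u\in S}(L^\gamma)_{uu}$. The generalized Cheeger ratio of the planted classes is
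$$h^{(\gamma)}=\frac{\mathbf 1_{S_+}^TL^\gamma\mathbf 1_{S_+}}{\min_\pm vol_\gamma(S_\pm)}=\frac{\sigma^TL^\gamma\sigma}{4\min_\pm vol_\gamma(S_\pm)},$$
with $0/0=0$.

Since $L^\gamma$ is positive semidefinite, Cauchy–Schwarz gives $0\le h^{(\gamma)}\le n$. Besides $\rho$ and $\kappa$, we use
$$d=n(p+q),\quad s^2=n\big(p(1-p)+q(1-q)\big),\quad \beta=\frac{nq(1-q)}{s^2},\quad \Delta=\frac{n(p-q)}s,\quad\Lambda=\log\frac1\rho .$$
Thus $s$ and $\Delta$ have order $\sqrt n$, and $\beta\in(0,1)$ is constant. Define
$$Y=\frac{W-\mathbb EW}{s},\qquad \xi_u=\sum_vY_{uv},\qquad \zeta_u=\sum_{v:\sigma_v\ne\sigma_u}Y_{uv},\qquad H=\operatorname{diag}(\xi)-Y .$$

The letters $C,c$ denote positive constants that depend on $p,q$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. The symbols $O_P,o_P$ refer to bounds in probability. For a random variable, $\|Z\|_r=(\mathbb E|Z|^r)^{1/r}$. The standard Gaussian upper tail is $\Psi$.

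### 2.2 The second power

**Theorem 1** ([1])**.** As $n\to\infty$, $\mathbb Eh^{(1)}\to\rho/2$ and $\mathbb Eh^{(2)}\to\rho^2/2$.

### 2.3 Classical tools

We use the inequalities of Hoeffding and Bernstein, and the following results.

**(T1) Convex concentration** [10]. If $F$ is a convex 1-Lipschitz function of $(Y_{uv})_{u<v}$, then $\mathbb P(|F-\mathbb EF|>r)\le Ce^{-cnr^2}$.

**(T2) Hypercontractivity** [11]. A polynomial $P$ of degree $k$ in these variables satisfies $\|P\|_r\le C_{k,r}\|P\|_2$.

**(T3) Cramér's theorem** [12]. Let $\xi'$ be $\xi_u$ or $\xi_u-Y_{uv}$. Uniformly for $0\le x\le2\sqrt{\log n}$, we have $\mathbb P(\xi'>x)=\Psi(x)(1+O(n^{-1/3}))$.

**(T4) Helffer–Sjöstrand formula** [13]. Let $f$ be smooth and supported in an interval $I$ of length $3\ell$, with $|f^{(j)}|\le C\ell^{-j}$ for $j\le9$. There is a function $\varphi$ on $\mathcal R=I+i[-\ell,\ell]$ such that, for real $\lambda$,
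$$f(\lambda)=\int_{\mathcal R}\frac{\varphi(z)}{\lambda-z}\,d^2z,\qquad|\varphi(z)|\le \frac C\ell\Big(\frac{|\operatorname{Im}z|}{\ell}\Big)^8 .$$

**(T5) Limiting spectrum** [4]. When $p=q$, the empirical spectral distribution of $H$ converges to the free convolution of the standard semicircle and Gaussian laws.

Let $m_k$ be the moments of this free convolution, so that $m_0=1$, $m_2=2$, $m_4=9$. Its Boolean cumulants $b_k$ [14] are defined by $m_k=\sum_{j=1}^kb_jm_{k-j}$ for $k\ge1$.

## 3 The generalized Cheeger ratio for all exponents

### 3.1 A spectral description

We have $H\mathbf 1=0$. On $\mathbf 1^\perp$, a direct computation of $\mathbb EL$ gives
$$L=dI+sK,\qquad K=H-\Delta\hat\sigma\hat\sigma^T .$$

**Lemma 1.** With probability $1-O(n^{-10})$, we have $\|Y\|\le C$ and $\|H\|\le C\sqrt{\log n}$, and every unit vector $\phi$ with $j$ nonzero entries satisfies
$$|\phi^TY\phi|\le\eta_j,\qquad\|Y\phi\|\le1+\eta_j,\qquad\text{where }\eta_j=C\sqrt{(j/N)\log(eN/j)} .$$

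See Appendix A.1 for the proof.

By Weyl's inequality, $K$ has on $\mathbf 1^\perp$ one eigenvalue $x_*$ within $\|H\|$ of $-\Delta$. The other eigenvalues $x_i$ lie in $[-\|H\|,\|H\|]$, and we call them the *bulk*. Let $v_*$ and $v_i$ be corresponding orthonormal eigenvectors. Write $\|v\|_\pm^2=\sum_{u\in S_\pm}v_u^2$, and set
$$t=\gamma s/d,\qquad g(x)=(1+sx/d)^\gamma,\qquad\rho_n=1+sx_*/d .$$
With sums over the bulk, define
$$\epsilon=\sum_i\langle v_i,\hat\sigma\rangle^2,\qquad \Omega(t)=\frac1\epsilon\sum_i\langle v_i,\hat\sigma\rangle^2g(x_i),$$
$$n_\pm=\sum_i\|v_i\|_\pm^2,\qquad M_\pm(t)=\frac1{n_\pm}\sum_i\|v_i\|_\pm^2\,g(x_i).$$
Then $n-2\le n_\pm\le n$. With $\alpha_\pm=\|v_*\|_\pm^2/n_\pm=O(1/n)$, we have the exact identity
$$h^{(\gamma)}=\max_\pm h_\pm(\gamma),\qquad h_\pm(\gamma)=\frac n{2n_\pm}\cdot\frac{(1-\epsilon)\rho_n^\gamma+\epsilon\,\Omega(t)}{\alpha_\pm\rho_n^\gamma+M_\pm(t)} .\tag{1}$$

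The isolated eigenvalue contributes a term that decays geometrically in $\gamma$. The bulk contributes about $\frac12\epsilon\,\Omega/M_\pm$. We next compare $\Omega$ with $M_\pm$.

### 3.2 Exponents up to order $\sqrt n$

Let $Q$ be the orthogonal projection onto $\{\mathbf 1,\sigma\}^\perp$. Put $B=QHQ$, $w=QH\hat\sigma$ and $\chi_k=b_{k+2}-2m_k$.

**Lemma 2.** We have $\chi_k\ge0$, $\chi_0=0$, $\chi_2=1$, and $m_k=\chi_k=0$ for odd $k$. For fixed $k$ and $r$, with errors measured in $\|\cdot\|_r$,
$$\frac1n\sum_{u\in S_\pm}(H^k)_{uu}=m_k+O(n^{-1/2}),\qquad w^TB^kw=4\beta(m_k+\beta\chi_k)+O(n^{-1/2}).$$
For fixed $T$, the means of $N^{-1}\operatorname{tr}\cosh(TH)$ and $w^T\cosh(TB)w$ are bounded in $n$.

See Appendix A.2 for the proof.

The last assertion implies that the following series converge for every $t$:
$$M(t)=\sum_{k\ge0}\frac{m_kt^k}{k!},\qquad\Phi(t)=1+\frac\beta{M(t)}\sum_{k\ge0}\frac{\chi_kt^k}{k!}.$$
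Lemma 2 also gives $M\ge1$, $\Phi(t)>1$ for $t>0$, and $\Phi(t)=1+\beta t^2/2+O(t^4)$.

**Lemma 3.** (i) With probability $1-O(n^{-10})$, we have $\rho_n=\rho+O(\sqrt{\log n/n})$ and $n\epsilon=2\kappa+O(n^{-1/4})$.

(ii) Let $F_\pm=\Omega/M_\pm$. For every $T$, $M_\pm\to M$ and $F_\pm\to\Phi$ in probability in $C^2[0,T]$. Moreover $F_\pm'(0)=O_P(\sqrt{\log n/n})$.

See Appendix A.3 for the proof.

**Theorem 2.** For every fixed $T$, uniformly over $0<\gamma\le T\sqrt n$,
$$h^{(\gamma)}=(1+o_P(1))\left(\frac{\rho^\gamma}2+\frac\kappa n\,\Phi\Big(\frac{\gamma s}d\Big)\right).$$

See Appendix A.4 for the proof.

The geometric decay suggested by Theorem 1 therefore ends at $\gamma=\Lambda^{-1}\log n+O(1)$. A plateau at height $\kappa/n$ follows, and lasts while $\gamma=o(\sqrt n)$.

### 3.3 Larger exponents

When $\gamma/\sqrt n\to\infty$, the ratio depends on a vanishing fraction of the eigenvectors, and eventually on just one. Moments of fixed order cannot exclude that these eigenvectors are nearly orthogonal to $\sigma$. We exclude it using vertices of large degree, which typically also have an excess of neighbours in the other class. Define
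$$\mathcal D(x)=\#\{u:\xi_u>x\},\qquad\mathcal N(x)=\#\{i:x_i>x\},\qquad\nu(x)=\sum_{i:x_i>x}\langle v_i,\sigma\rangle^2 .$$

**Lemma 4.** There is a constant $x_{\min}$ such that, w.h.p., $\mathcal N(x+x^{-1}+x^{-5/4})\le\mathcal D(x)$ for all $x\ge x_{\min}$.

See Appendix A.5 for the proof.

Fix a smooth $f:\mathbb R\to[0,1]$ that equals one on $[0,1]$ and vanishes outside $[-1,2]$. Put $f_x(\lambda)=f\big(x^{5/4}(\lambda-x-x^{-1})\big)$. Call a vertex $u$ *bad at level $x$* if
$$x\le\xi_u<x+x^{-5/4}\qquad\text{and}\qquad\Delta\,|(f_x(K)\sigma)_u|<\beta x/2 .$$

**Lemma 5.** There are constants $c_0,x_{\min}>0$ and an event $\mathcal E$ of probability $1-o(1)$ such that, for large $n$, all $u$ and all $x_{\min}\le x\le\sqrt{3\log n}$,
$$\mathbb P(\mathcal E\text{ holds and }u\text{ is bad at level }x)\le e^{-(1/2+c_0)x^2}.$$

See Appendix A.6 for the proof.

Bad vertices are thus rare even among the vertices of comparable degree. Combined with Lemma 4, this gives a bound that holds up to and including the top eigenvector.

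**Proposition 1.** For every $\delta>0$ and every sufficiently large constant $z_0$, with probability at least $1-\delta-o(1)$,
$$\Delta^2\nu(z)\ge z\,\mathcal N(z)\qquad\text{for all }z\ge z_0 .$$

See Appendix A.7 for the proof.

**Theorem 3.** For all $A,\delta>0$ there is $T$ such that
$$\liminf_{n\to\infty}\ \mathbb P\Big(\inf_{\gamma\ge T\sqrt n}h^{(\gamma)}\ge\frac An\Big)\ge1-\delta .$$

See Appendix A.8 for the proof.

### 3.4 The optimal exponent

Theorems 2 and 3 place the minimum on the plateau. The derivative estimates of Lemma 3 determine its position there.

**Theorem 4.** With high probability, $\gamma\mapsto h^{(\gamma)}$ has a unique global minimizer $\gamma^*$ on $(0,\infty)$. It satisfies $\gamma^*=\gamma_n+o_P(1)$, where
$$\gamma_n=\frac1\Lambda\left(2\log n-\log\log n+\log\frac{\Lambda^2(p^2-q^2)^2}{8q^2(1-q)^2}\right),$$
and
$$h^{(\gamma^*)}=(1+o_P(1))\,\frac{2q(1-q)}{n(p-q)^2}.$$
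Moreover, for some $c>0$, w.h.p. the ratio is strictly decreasing on $(0,\gamma^*]$ and strictly increasing on $[\gamma^*,c\sqrt n]$.

See Appendix A.9 for the proof.

**Corollary 1.** Uniformly over $0<\gamma\le\sqrt n/\log n$,
$$\mathbb Eh^{(\gamma)}=(1+o(1))\Big(\frac{\rho^\gamma}2+\frac\kappa n\Big).$$
In particular, $\mathbb Eh^{(\gamma)}\sim2^{\gamma-1}(\mathbb Eh^{(1)})^\gamma$ for each fixed $\gamma>0$. Furthermore, $\inf_{\gamma>0}\mathbb Eh^{(\gamma)}\sim\kappa/n$.

See Appendix A.10 for the proof.

**Discussion.** A fixed power improves the ratio by a constant factor. The optimal power improves it by a factor of order $n$, and no power does better. The plateau and the interior optimum, seen in separate experiments in [1], both occur in this model. The optimum is very flat: an exponent attains it asymptotically as soon as $\gamma-\Lambda^{-1}\log n\to\infty$ and $\gamma=o(\sqrt n)$.

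### 3.5 Sparser graphs

For fixed exponents, the leading term requires only that the mean degree diverges.

**Proposition 2.** Let $p$ and $q$ depend on $n$, with $d=n(p+q)\to\infty$. For every fixed $\gamma>0$, $h^{(\gamma)}-\rho^\gamma/2\to0$ in probability.

See Appendix A.11 for the proof.

## 4 Conclusion

On the Planted Partition with fixed edge probabilities, we have minimized the generalized Cheeger ratio over all positive exponents. The minimizer is unique and logarithmic in $n$, and the minimum is asymptotic to $\kappa/n$. These results concern the selection criterion of [1] and do not by themselves bound the number of misclassified vertices. That question remains open here, as does the location of the optimum in sparse graphs.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

We use a standard net argument. For a fixed unit vector $\phi$, the functions $\phi^TY\phi$ and $\|Y\phi\|$ are convex and 2-Lipschitz in $(Y_{uv})_{u<v}$. Their means are $0$ and at most $1$, respectively. Applying (T1) on a $1/4$-net of the sphere gives $\|Y\|\le C$. Hoeffding's inequality gives $\max_u|\xi_u|\le C\sqrt{\log n}$, and hence the bound on $\|H\|$.

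The unit vectors with at most $j$ nonzero entries have a $\sqrt{j/N}$-net of size at most
$$\binom Nj\big(3\sqrt{N/j}\big)^j\le e^{Cj\log(eN/j)}.$$
Apply (T1) on this net with deviation $\eta_j/2$, and sum over $j$. Passing from the net to all such vectors costs at most $2\|Y\|\sqrt{j/N}\le\eta_j/2$. ∎

### A.2 Proof of Lemma 2

*Step 1: walks.* A walk of length $k$ is a sequence $u_0,e_1,u_1,\dots,e_k,u_k$, where each edge $e_i$ is a pair of distinct vertices containing $u_{i-1}$ and $u_i$. Step $i$ is a *stay* if $u_i=u_{i-1}$, and a *crossing* otherwise. Since $(H\phi)_u=\sum_vY_{uv}(\phi_u-\phi_v)$,
$$(H^k)_{uv}=\sum_{\text{walks from }u\text{ to }v}(-1)^{\#\text{crossings}}\prod_iY_{e_i}.$$

A term has nonzero mean only if every edge is used at least twice. Its edges then span at most $k/2+1$ vertices. Equality holds exactly when they form a tree and each is used twice. Call the isomorphism class of such a walk a *shape*. The other walks from a given vertex contribute $O(n^{-1/2})$ in total.

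The sign of a shape is $(-1)^{\operatorname{dist}(u_0,u_k)}$, with distance measured in its tree. The variances in a row of $Y$ sum to $1-\beta+O(1/n)$ within the class and to $\beta$ across classes. Put $\theta=1-2\beta$. When we sum over placements of a shape with weight $\sigma_{u_0}\sigma_{u_k}$, each edge on the path from $u_0$ to $u_k$ gives a factor $\theta$, and each other edge gives a factor $1$. Therefore
$$\mathbb E\,\hat\sigma^TH^k\hat\sigma=m_k(\theta)+O(n^{-1/2}),\qquad\mathbb E(H^k)_{uu}=m_k(0)+O(n^{-1/2}),$$
where
$$m_k(\theta)=\sum_{\text{shapes of length }k}(-\theta)^{\operatorname{dist}(u_0,u_k)} .$$
The same count applies when $p=q$, so $m_k(0)=m_k$ by (T5).

Two walks have nonzero covariance only if they share an edge and together use every edge at least twice. They then span at most $k+1$ vertices. Thus $\hat\sigma^TH^k\hat\sigma$ and $n^{-1}\sum_{u\in S_\pm}(H^k)_{uu}$ have variance $O(1/n)$. By (T2), they are within $O(n^{-1/2})$ of their limits in every norm $\|\cdot\|_r$. This step remains valid if one vertex is deleted from the graph.

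*Step 2: irreducible shapes.* Call a nonempty shape *irreducible* if it cannot be cut into two nonempty consecutive parts with no common edge. The trees of two such parts meet only at the vertex where the cut is made, so distances add. Every shape factors uniquely into irreducible ones. Hence
$$m_k(\theta)=\sum_{j=1}^kb_j(\theta)m_{k-j}(\theta),$$
where $b_j(\theta)$ is the total weight of the irreducible shapes of length $j$. In particular $b_j(0)=b_j$.

Now insert $Q+\hat\sigma\hat\sigma^T$, the identity on $\mathbf 1^\perp$, between the factors of $H^k$, and sort the terms by the first occurrence of $\hat\sigma\hat\sigma^T$. The numbers $\hat\sigma^TH^k\hat\sigma$ then obey the same recursion, with $\hat\sigma^TH\hat\sigma$ in place of $b_1(\theta)$ and $w^TB^{j-2}w$ in place of $b_j(\theta)$ for $j\ge2$. By Step 1,
$$w^TB^kw=b_{k+2}(\theta)+O(n^{-1/2}).$$

Group the irreducible shapes of length $k+2$ in fours, by letting $u_0$ range over $e_1$ and $u_{k+2}$ over $e_{k+2}$. This does not affect irreducibility. There are two kinds of group.

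- Suppose $e_1=e_{k+2}$. The middle $k$ steps avoid this edge, and form an arbitrary shape that ends where it starts. There are $m_k$ such groups, each of weight $2(1-\theta)$.
- Suppose $e_1\ne e_{k+2}$. These edges must be adjacent. Otherwise a third edge separates them in the tree, and it is used for exactly one crossing and one stay. Cut the walk just after the crossing if the stay comes first, and just before it otherwise. The two parts share no edge, a contradiction. The weight of the group is therefore $(1-\theta)^2$.

Let $\chi'_k$ count the groups of the second kind. Then
$$b_{k+2}(\theta)=2(1-\theta)m_k+(1-\theta)^2\chi_k' .$$
Taking $\theta=0$ shows that $\chi_k=\chi_k'\ge0$. Taking $\theta=1-2\beta$ gives the stated limit. There are no shapes of odd length, and $\chi_0'=0$. For $k=2$, the only group of the second kind has edge sequence $e,e',e,e'$, so $\chi_2=1$.

*Step 3: growth of the moments.* A walk from a given vertex with $j$ distinct edges is determined by three choices: a partition of its steps into $j$ classes, one endpoint for each new edge, and the pattern of stays. So there are at most $(j^k/j!)N^j2^k$ such walks. For even $k\le N$, the means of $\hat\sigma^TH^k\hat\sigma$ and $N^{-1}\operatorname{tr}H^k$ are therefore at most
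$$s^{-k}\sum_{j\le k/2}\frac{j^k}{j!}N^j2^k\le C^k\sum_{j\le k/2}k^{k-j}N^{j-k/2}\le(Ck)^{k/2}.$$
For $k>N$, the same bound follows from $\|H\|\le2N/s$.

Inverting the recursion of Step 2 expresses $w^TB^kw$ as a signed sum of $2^{k+1}$ products of numbers $\hat\sigma^TH^j\hat\sigma$, each product having total degree $k+2$. For even $k$, Hölder's inequality then gives
$$w^TB^kw\le2^{k+1}\hat\sigma^TH^{k+2}\hat\sigma .$$
Summing the series of $\cosh$ finishes the proof. ∎

### A.3 Proof of Lemma 3

By Lemma 1 and Appendix A.2, with probability $1-O(n^{-10})$ we have
$$\|H\|\le C\sqrt{\log n},\qquad \|H\hat\sigma\|\le C,\qquad \|w\|^2=4\beta+O(n^{-1/4}).$$
We work on this event. The estimate for $\rho_n$ follows from $|x_*+\Delta|\le\|H\|$ and $d-s\Delta=\rho d$.

Let $\Pi$ be the projection onto the bulk, and put $X=\Pi K\Pi$ and $y=\Delta\Pi\hat\sigma$. Projecting the identity $K\hat\sigma=H\hat\sigma-\Delta\hat\sigma$ gives
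$$(I+X/\Delta)y=\Pi H\hat\sigma .$$
Thus $\|y\|\le C$ and $\|\Pi-Q\|=\|\Pi\hat\sigma\|\le C/\sqrt n$. Since also $X=\Pi H\Pi-yy^T/\Delta$, we obtain
$$\|y-w\|+\|X-B\|\le C\sqrt{\log n/n}.\tag{2}$$
Now $\epsilon=\|y\|^2/\Delta^2$ and $4\beta/\Delta^2=2\kappa/n$, which proves (i).

Let $P(x)$ be $x^k$ or $\cosh(Tx)$. Since $e^{T\|H\|}=n^{o(1)}$, (2) gives
$$y^TP(X)y=w^TP(B)w+o(1).$$
For the first moment we have the sharper bound
$$|y^TXy-w^TBw|\le\|X-B\|\|y\|^2+2\|Bw\|\|y-w\|+\|B\|\|y-w\|^2=O_P(\sqrt{\log n/n}).$$
Next, $X-H=-\Delta\hat\sigma\hat\sigma^T-x_*v_*v_*^T$ has rank at most two. So $X^k-H^k$ has rank at most $2k$ and norm at most $2\|H\|^k$. It follows that
$$\sum_i\|v_i\|_\pm^2P(x_i)=\sum_{u\in S_\pm}P(H)_{uu}+O(n^{o(1)}).$$

The functions $\Omega$ and $M_\pm$ are integrals of $g$ against probability measures on the bulk. By the preceding estimates and Lemma 2, these measures have three properties:

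- their moments converge in probability to $m_k+\beta\chi_k$ and $m_k$, respectively;
- their first moments are $O_P(\sqrt{\log n/n})$;
- their integrals of $\cosh(Tx)$ are $O_P(1)$ for every $T$.

Finally, $g=e^{t\psi}$ with $\psi(x)=(d/s)\log(1+sx/d)$. On the bulk, $|\psi(x)-x|\le Cx^2/\sqrt n$ and $|\psi(x)|\le2|x|$. Hence the three properties also hold for the images of the measures under $\psi$.

The first property gives convergence of each Taylor coefficient of $\Omega$ and $M_\pm$. The third bounds the tails of these series and of their derivatives, uniformly on compact sets. The second bounds $F_\pm'(0)=\Omega'(0)-M_\pm'(0)$. This proves (ii). ∎

### A.4 Proof of Theorem 2

In the stated range $t$ is bounded. By (1) and Lemma 3, uniformly,
$$h_\pm(\gamma)=(1+o_P(1))\Big(\frac{\rho_n^\gamma}{2M(t)}+\frac\kappa n\Phi(t)\Big).$$
If $\gamma\le n^{1/3}$, then $\rho_n^\gamma/\rho^\gamma\to1$ and $M(t)\to1$ uniformly. If $\gamma>n^{1/3}$, both $\rho_n^\gamma$ and $\rho^\gamma$ are $o(1/n)$. ∎

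### A.5 Proof of Lemma 4

With high probability, the conclusion of Lemma 1 holds and $\sum_u\xi_u^{10}\le\operatorname{tr}H^{10}\le CN$. The set $U=\{u:\xi_u>\sqrt x\}$ then has size at most $CNx^{-5}$. So Lemma 1 applies to vectors supported in $U$ with an error $\eta\le Cx^{-2}$.

Let $\phi$ be a unit vector vanishing on $\{u:\xi_u>x\}$. Let $\phi_1$ and $\phi_2$ be its restrictions to $U$ and to the complement of $U$. Then
$$\phi^TK\phi\le\phi^TH\phi\le(x+\eta)\|\phi_1\|^2+2(1+\eta)\|\phi_1\|\|\phi_2\|+(\sqrt x+C)\|\phi_2\|^2 .$$
The middle term is at most
$$(x-\sqrt x-C)\|\phi_2\|^2+\frac{(1+\eta)^2}{x-\sqrt x-C}\|\phi_1\|^2 .$$
Thus $\phi^TK\phi\le x+x^{-1}+Cx^{-3/2}$ on a subspace of codimension $\mathcal D(x)$. For large $x$, the min–max principle gives the claim. ∎

### A.6 Proof of Lemma 5

*Step 1: the event.* Given $u$, let $a=(Y_{uv})_{v\ne u}$. Let $H'$ and $\sigma'$ be the analogues of $H$ and $\sigma$ for the graph with $u$ deleted, keeping the same $s$. Then $H'$ is independent of $a$. Deleting row and column $u$ from $H$ leaves $\tilde H=H'+\operatorname{diag}(a)$.

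Let $\mathcal E$ be the event that $\|H^4\hat\sigma\|\le C$ and that, for every $u$,
$$\|H'^4\sigma'\|\le C\sqrt n,\qquad\|\tilde H^4a\|\le C,\qquad\big|\|a\|^2-1\big|\le n^{-1/4}.$$
Each of these bounds fails with probability $O(n^{-10})$. For $H^4\hat\sigma$ and $H'^4\sigma'$ this follows from Step 1 of A.2, and for $\|a\|^2$ from Hoeffding's inequality.

For $\tilde H^4a$, we may assume $\operatorname{tr}H'^8\le Cn$ and $\|H'\|\le C\sqrt{\log n}$. Given $H'$, the convex function $a\mapsto\|H'^4a\|$ has bounded mean and Lipschitz constant $O(\log^2n)$, so (T1) applies. Also $\|\tilde H^4-H'^4\|=o(1)$. Hence $\mathbb P(\mathcal E)\to1$.

*Step 2: neighbours in the other class.* If $\xi_u\ge x$ and $\zeta_u<\beta x/2$, then
$$(1+\beta)\xi_u-\zeta_u\ge(1+\beta/2)x .$$
The left side is a sum of independent centered terms of size $O(n^{-1/2})$. Its variance is at most $1+\beta-\beta^2$, which is smaller than $(1+\beta/2)^2$. By Bernstein's inequality, this event has probability at most $e^{-(1/2+c)x^2}$.

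Put $\ell=x^{-5/4}$. From now on assume that $\mathcal E$ holds, that $\xi_u\in[x,x+\ell)$, and that $\zeta_u\ge\beta x/2$.

*Step 3: resolvents.* Apply (T4) to $f_x$. For nonreal $z\in\mathcal R$, put $\omega=\ell/|\operatorname{Im}z|\ge1$. Note that $z=x+O(1/x)$. Treating $|\lambda|\le x/2$ and $|\lambda|>x/2$ separately gives
$$\Big|\frac1{\lambda-z}+\frac1z\Big|=\frac{|\lambda|}{|z||\lambda-z|}\le\frac{C\omega}{x^2}(1+\lambda^4)\qquad(\lambda\in\mathbb R).$$
Let $G,G',\tilde G$ be the resolvents of $H,H',\tilde H$ at $z$, and put $\phi_z=G'\sigma'+\sigma'/z$. By the definition of $\mathcal E$,
$$\|G\hat\sigma+\hat\sigma/z\|+\|\tilde Ga+a/z\|+n^{-1/2}\|\phi_z\|\le C\omega x^{-2}.\tag{3}$$

The Schur complement formulas read
$$G_{uu}=(\xi_u-z-a^T\tilde Ga)^{-1},\qquad\sigma_u(G\sigma)_u=G_{uu}(1+\sigma_ua^T\tilde G\sigma').$$
By (3), $a^T\tilde Ga=-1/x+O(\omega x^{-2})$. Put $G_0=(\xi_u+1/x-z)^{-1}$. Both $|G_{uu}|$ and $|G_0|$ are at most $\omega/\ell$, so
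$$|G_{uu}-G_0|\le C\ell^{-1}\omega^3x^{-3/4}.\tag{4}$$

Next use $\tilde G=G'-\tilde G\operatorname{diag}(a)G'$. The second term contributes at most
$$\|\tilde Ga\|\,s^{-1}\|G'\sigma'\|\le C\omega^2x^{-2}$$
to $a^T\tilde G\sigma'$. Since $\sigma_ua^T\sigma'=\xi_u-2\zeta_u$ and $z-\xi_u=O(1/x)$, we get
$$z(1+\sigma_ua^T\tilde G\sigma')=2\zeta_u+z\sigma_ua^T\phi_z+O(\omega^2/x).\tag{5}$$

The rank-one perturbation formula gives
$$\Delta(K-z)^{-1}\sigma=J\,G\sigma,\qquad\text{where }1/J=1/\Delta-\hat\sigma^TG\hat\sigma .$$
We claim that
$$J=z\big(1+O(\omega^5/x)\big).\tag{6}$$
By (3), $z/J=1+O(\omega/x)$. This proves (6) when $\omega\le cx$, for a small constant $c$. When $\omega>cx$, use
$$|1/J|\ge|\operatorname{Im}z|\,\|G\hat\sigma\|^2\ge\frac{|\operatorname{Im}z|}{\|(H-z)\hat\sigma\|^2}\ge\frac{c\ell}{\omega x^2}.$$
Then $|J/z|\le C\omega x^{9/4}\le C\omega^5/x$, and (6) holds again.

Combining (4), (5) and (6) yields
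$$\Delta\sigma_u\big((K-z)^{-1}\sigma\big)_u=2\zeta_uG_0+\ell^{-1}O\big(\omega^8x^{-3/4}\zeta_u+\omega^6x|a^T\phi_z|\big).$$

*Step 4: integration.* Integrate the last identity against $\varphi$. The region $\mathcal R$ has area $6\ell^2$, and $f_x(\xi_u+1/x)=1$. Hence
$$\Delta\sigma_u(f_x(K)\sigma)_u=\big(2+O(x^{-3/4})\big)\zeta_u+O(Z),\qquad Z=\frac x{\ell^2}\int_{\mathcal R}\frac{|a^T\phi_z|}\omega\,d^2z .\tag{7}$$

To bound $Z$, condition only on a realization of $H'$ with $\|H'^4\sigma'\|\le C\sqrt n$. The vectors $\phi_z$ are then deterministic and obey the bound in (3), while $a$ keeps its original law. Hoeffding's inequality gives $\|a^T\phi_z\|_r\le C\sqrt r\,\omega x^{-2}$ for $r\ge1$. By Minkowski's inequality, $\|Z\|_r\le C\sqrt r/x$.

Taking $r=x^2$ shows that $Z\le eC$ outside an event of probability $e^{-x^2}$. When $Z\le eC$ and $x_{\min}$ is large, the right side of (7) is at least $\zeta_u\ge\beta x/2$, so $u$ is not bad. Adding the exceptional probability from Step 2 proves the lemma. ∎

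### A.7 Proof of Proposition 1

*Step 1: degrees.* Define $\bar x$ by $N\Psi(\bar x)=\log\log n$, so that $\bar x\sim\sqrt{2\log n}$. By (T3), w.h.p. $\max_u\xi_u\le\sqrt{3\log n}$. The following two facts also hold w.h.p. They are analogues of classical results on degree sequences [15].

- **(D1)** $cN\Psi(x)\le\mathcal D(x)\le CN\Psi(x)$ for $2\le x\le\bar x$.
- **(D2)** If $u\ne v$ and $\xi_u,\xi_v>\bar x-1/\bar x$, then $|\xi_u-\xi_v|>10\bar x^{-5/4}$.

To prove them, note that $\xi_u-Y_{uv}$ and $\xi_v-Y_{uv}$ are independent and that $|Y_{uv}|\le1/s$. By (T3), the events $\{\xi_u>x\}$ and $\{\xi_v>x\}$ have covariance $O(n^{-1/3})\Psi(x)^2$. Therefore
$$\mathbb P\Big(\Big|\frac{\mathcal D(x)}{N\Psi(x)}-1\Big|>\frac12\Big)\le\frac C{N\Psi(x)}+Cn^{-1/3}.$$
Sum this over the points $x=\sqrt{\bar x^2-k}\ge1$, for $k=0,1,\dots$. From one point to the next, $\Psi$ grows by a factor between $e^{1/2}$ and $C$. The sum is thus $o(1)$, and monotonicity gives (D1).

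By the same independence and (T3), a given pair violates (D2) with probability at most $C\bar x^{-1/4}\Psi(\bar x)^2$. The expected number of such pairs is $O(\bar x^{-1/4}(\log\log n)^2)=o(1)$.

*Step 2: bad vertices.* Put $\tau_0=z_0$ and $\tau_{j+1}=\tau_j+\tau_j^{-5/4}$. Call a vertex with $\xi_u\in[\tau_j,\tau_{j+1})$ *bad* if it is bad at level $\tau_j$, and *good* otherwise.

Apply Lemma 5 and Markov's inequality at every level. Outside an event of probability $\sum_je^{-c_0\tau_j^2/2}+o(1)$, each level $\tau_j$ has at most $Ne^{-(1+c_0)\tau_j^2/2}$ bad vertices. So for large $z_0$, with probability at least $1-\delta-o(1)$,
$$\#\{u\text{ bad}:\xi_u\ge\tau_j\}\le Ne^{-(1/2+c_0/4)\tau_j^2}\qquad\text{for all }j.\tag{8}$$
Assume (8), (D1), (D2) and the conclusion of Lemma 4.

*Step 3: the range $z_0\le z\le\bar x-1/\bar x$.* Let $\tau_j$ be the first grid point with $\tau_j\ge z$. The functions $f_{\tau_i}$ with $i\ge j$ are supported in $(z,\infty)$, and their supports have bounded overlap. By (D1) and (8),
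$$C\Delta^2\nu(z)\ge\sum_{i\ge j}\|\Delta f_{\tau_i}(K)\sigma\|^2\ge\frac{\beta^2z^2}4\,\#\{u\text{ good}:\xi_u\ge\tau_j\}\ge cz^2N\Psi(z).$$
On the other hand, Lemma 4 and (D1) give
$$\mathcal N(z)\le\mathcal D(z-3/z)\le CN\Psi(z).$$
The claim follows in this range when $z_0$ is large.

*Step 4: the range $z>\bar x-1/\bar x$.* By the last display and monotonicity, $\mathcal N(z)\le C\log\log n$. Let $u$ maximize $\xi_u$, let $\tau$ be its level, and put $\ell=\tau^{-5/4}$. By (D1), $\xi_u>\bar x$. The right side of (8) at level $\tau$ is then less than one, so $u$ is good.

By (D2), $\mathcal D(\tau-3\ell)=1$. By Lemma 4, at most one eigenvalue of $K$ exceeds $\tau+1/\tau-3\ell/2$. The support of $f_\tau$ lies above this threshold, and $f_\tau(K)\sigma\ne0$ because $u$ is good. Hence this support contains the largest eigenvalue of $K$ and no other. The corresponding unit eigenvector $v$ satisfies
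$$\Delta^2\langle v,\sigma\rangle^2\ge\|\Delta f_\tau(K)\sigma\|^2\ge\beta^2\tau^2/4 .$$
If $\mathcal N(z)=0$, there is nothing to prove. Otherwise $z\le\tau+1$, and for large $n$,
$$\Delta^2\nu(z)\ge cz^2\ge z\,\mathcal N(z).\qquad∎$$

### A.8 Proof of Theorem 3

Take $z_0$ large and assume the conclusion of Proposition 1. Put $\Sigma=d^{-\gamma}\operatorname{tr}L^\gamma$. The function $g$ is nonnegative and increasing on $[-d/s,\infty)$, which contains the spectrum of $K$. Therefore
$$d^{-\gamma}\sigma^TL^\gamma\sigma\ge\int_{z_0}^\infty g'(z)\nu(z)\,dz\ge\frac{z_0}{\Delta^2}\int_{z_0}^\infty g'(z)\mathcal N(z)\,dz\ge\frac{z_0}{\Delta^2}\big(\Sigma-Ng(z_0)\big).$$

The matrix $K$ differs from $\operatorname{diag}(\xi)$ by $-Y$ and a matrix of rank one. By Weyl's inequality and (D1), w.h.p.
$$\mathcal N(z_0+1)\ge\mathcal D(z_0+C)-1\ge c(z_0)N .$$
For all $\gamma\ge T\sqrt n$ we have $g(z_0+1)/g(z_0)\ge e^{cT}$. If $T$ is large in terms of $z_0$, it follows that $\Sigma\ge2Ng(z_0)$ for all these $\gamma$.

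Since $\min_\pm vol_\gamma(S_\pm)\le d^\gamma\Sigma/2$, we conclude that
$$h^{(\gamma)}\ge\frac{z_0}{4\Delta^2}\ge\frac{cz_0}n .$$
It remains to choose $z_0\ge A/c$. ∎

### A.9 Proof of Theorem 4

Choose $t_0>0$ such that $\Phi''\ge\beta/2$ on $[0,t_0]$. By Lemma 3, w.h.p. both functions $F_\pm'$ are increasing on this interval. We first study the range $t\le t_0$, for one fixed sign, which we drop from $F_\pm$, $M_\pm$ and $\alpha_\pm$.

Put $R(\gamma)=\rho_n^\gamma/M(t)$. Identity (1) becomes
$$\frac{2n_\pm}nh_\pm=\epsilon F(t)+R\,\Theta,\qquad\Theta=\frac{1-\epsilon-\alpha\epsilon F(t)}{1+\alpha R}.$$
Uniformly in this range, $\Theta-1$ and its first two $\gamma$-derivatives are $O_P(1/n)$. Also $R'/R=-\Lambda+o_P(1)$ and $R''/R=\Lambda^2+o_P(1)$. Hence
$$\frac{2n_\pm}nh_\pm'(\gamma)=\epsilon\frac sdF'(t)-(\Lambda+o_P(1))R(\gamma),\tag{9}$$
$$\frac{2n_\pm}nh_\pm''(\gamma)=O_P(n^{-2})+(\Lambda^2+o_P(1))R(\gamma).\tag{10}$$

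The value $t_n=\gamma_ns/d$ has order $\log n/\sqrt n$, which dominates $F'(0)$ by Lemma 3. Since $\Phi''(0)=\beta$, we get $F'(t_n)=(\beta+o_P(1))t_n$. At $\gamma_n$, the first term on the right of (9) is therefore
$$(1+o_P(1))\frac{4q^2(1-q)^2}{n^2(p^2-q^2)^2}\cdot\frac{2\log n}\Lambda=(1+o_P(1))\Lambda\rho^{\gamma_n},$$
where the equality follows from the definition of $\gamma_n$.

This first term increases with $\gamma$, while $R$ decreases. For fixed $\delta\in(0,1)$,
$$R(\gamma_n\pm\delta)=(1+o_P(1))\rho^{\gamma_n\pm\delta}.$$
Thus w.h.p. (9) is negative on $(0,\gamma_n-\delta]$ and positive on $[\gamma_n+\delta,t_0d/s]$. On $[\gamma_n-1,\gamma_n+1]$, the function $R$ has order $n^{-2}\log n$, so (10) is positive w.h.p.

Strict decrease, strict increase and strict convexity all pass to the maximum of $h_+$ and $h_-$. So on $(0,t_0d/s]$ the ratio has a unique minimizer $\gamma^*=\gamma_n+o_P(1)$, with the stated monotonicity. By Theorem 2, $nh^{(\gamma^*)}\to\kappa$ in probability.

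It remains to exclude larger exponents. Given $\delta'>0$, Theorem 3 provides $T$ such that $nh^{(\gamma)}\ge2\kappa$ for all $\gamma\ge T\sqrt n$, with probability at least $1-\delta'-o(1)$. For $t_0d/s\le\gamma\le T\sqrt n$, the variable $t$ stays in a compact set on which $\Phi>1$. By Theorem 2, w.h.p. $nh^{(\gamma)}$ exceeds $\kappa$ by a positive constant on this range. Since $\delta'$ is arbitrary, $\gamma^*$ is w.h.p. the unique global minimizer. ∎

### A.10 Proof of Corollary 1

Let $\gamma\le\sqrt n/\log n$. On the events of Lemmas 1 and 3(i), we have $t\|H\|\to0$, so $\Omega(t)$ and $M_\pm(t)$ are $1+o(1)$ uniformly. As in A.4, identity (1) gives
$$h^{(\gamma)}=(1+o(1))(\rho^\gamma/2+\kappa/n),$$
now with a deterministic bound on the error. Since $h^{(\gamma)}\le n$, the complementary event contributes $O(n^{-9})$ to the mean. This proves the formula.

Taking $\gamma=\gamma_n$ bounds the infimum from above. The matching lower bound follows from $\mathbb Eh^{(\gamma)}\ge\mathbb E\inf_{\gamma'}h^{(\gamma')}$ and Theorem 4. ∎

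### A.11 Proof of Proposition 2

Let $\bar\nu$ and $\bar\mu$ be the expected spectral measures of $L/d$ at $\hat\sigma$ and at a coordinate vector, respectively. By symmetry, $\bar\mu$ does not depend on the vertex. Writing $d_u$ for the degree of $u$, we have
$$\int(\lambda-\rho)^2d\bar\nu=\frac{4nq(1-q)}{d^2}\le\frac4d,\qquad\int(\lambda-1)^2d\bar\mu=\frac{\mathbb E[(d_u-d)^2+d_u]}{d^2}\le\frac3d .$$

Expand $L^k$ in walks as in A.2, with $W$ in place of $Y$. Bound each product by the product over a spanning tree of its edges. The walks from a given vertex then contribute at most $C_kd^k$ to the mean, in absolute value. So all moments of $\bar\nu$ and $\bar\mu$ are bounded.

By uniform integrability,
$$\int|\lambda^\gamma-\rho^\gamma|\,d\bar\nu\to0,\qquad\int|\lambda^\gamma-1|\,d\bar\mu\to0 .$$
Markov's inequality now gives $\sigma^TL^\gamma\sigma=2nd^\gamma(\rho^\gamma+o_P(1))$ and $vol_\gamma(S_\pm)=nd^\gamma(1+o_P(1))$. ∎
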